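# Identification of Conditional Average Partial Causal Effects without Separability via a Scalar Instrumental Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami, Kuroki and Tian (2024) proposed to identify the conditional average partial causal effect (CAPCE) of a continuous treatment from two samples, one on instrument, treatment and covariates and one on instrument and outcome. They require the treatment and the unmeasured confounders to be separable in the outcome equation. We identify CAPCE from the same data under a strictly weaker structural assumption. Confounders of any dimension may modify the treatment effect arbitrarily, provided that their interaction with the instrument in the log-density of the treatment has rank one and a common sign. The accompanying completeness condition concerns only the observed first stage. It holds for a generic smooth first stage, for any number of covariates and a scalar instrument on an arbitrarily short interval. With rank two, identification fails for every first stage. We also show that the earlier theorem is false as stated, give the necessary and sufficient condition in its separable model, and construct a consistent estimator.

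## 1 Introduction

An instrumental variable (IV) $Z$ carries information about the effect of a treatment $X$ on an outcome $Y$ even when the two share unmeasured causes $H$. When the treatment is continuous and its effect varies with covariates $W$, a natural target is the conditional average partial causal effect (CAPCE), $\theta(x,w)=\mathbb E[\partial_xY_x\mid W=w]$.

Kawakami, Kuroki and Tian (2024), henceforth KKT, study this target when one sample records $(Z,X,W)$ and another records $(Z,Y)$. Their Theorem 3.1 asserts that CAPCE is the unique solution of a linear integral equation if $X$ and $H$ are separable in the outcome equation and the law of $X$ given $(Z,W=w)$ is complete for each $w$. Separability means that no unmeasured confounder modifies the effect. It therefore excludes subjects who choose their dose partly by how much they will benefit from it.

In this paper, we allow such effect modification. The linear equation can then be false. We show instead that $\mathbb E[Y\mid Z=z]$ is an *analytic* functional of the observed treatment law. Its continuation to deterministic treatment laws gives the values of treatment policies, and these determine CAPCE. Our results are as follows.

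- CAPCE is identifiable from the two samples under a rank-one interaction assumption, of which separability is a special case (Theorem 3.1).
- The required completeness condition is generic whenever $Z$ takes infinitely many values (Theorem 3.2). With finitely many values, identification fails even under separability.
- The hypotheses of KKT do not imply their conclusion. We give the exact condition in their model (Theorem 3.3 and Example 5.1).
- Neither the rank nor the positivity in our assumption can be relaxed, and ordinary completeness is not enough (Proposition 3.1).

We then give a consistent estimator and explicit examples. Proofs of the theorems are in the appendices.

## 2 Notation and Background

We take $X\in[0,1]$ and $W\in[0,1]^d$, where $d\ge0$ and the law $\mathbb P_W$ is arbitrary. The support of $Z$ is $\Omega_Z\subseteq[0,1]$. All function norms are supremum norms. Put $\Pi v(x,w)=v(x,w)-\int_0^1v(x',w)\,dx'$.

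Let $\mathcal B$ be the Banach space of bounded Borel functions $v$ on $[0,1]^{1+d}$ with $\Pi v=v$, and let $\mathcal C$ be its separable subspace of continuous functions. Each $\ell\in\mathcal B$ defines a conditional density
$$q_\ell(x\mid w)=e^{\ell(x,w)}\Big/\int_0^1e^{\ell(x',w)}dx'.$$
Let $\Theta$ be the space of bounded Borel functions $\delta(x,w)$ that are continuous in $x$. We identify elements of $\Theta$ that agree for $\mathbb P_W$-almost every $w$.

**Analytic maps.** A map between real Banach spaces is *analytic* if it is locally the restriction of a bounded holomorphic map between their complexifications. We use these standard facts (Mujica, 1986; Buffoni and Toland, 2003).

- *Identity theorem.* An analytic or holomorphic function on a connected open set vanishes identically if it vanishes on a nonempty open subset.
- *Cauchy estimates.* If a holomorphic map is bounded by $C$ on a ball of radius $r$, its $n$th Taylor term at the center is given by a symmetric $n$-linear map of norm at most $C(e/r)^n$. On a smaller concentric ball, the map and its derivative have Lipschitz constants depending only on $C$ and the radii.
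- *Montel's theorem.* A uniformly bounded sequence of holomorphic functions on a ball of a separable space has a subsequence converging pointwise to a holomorphic function.

**IV model with covariates.** The structural causal model (SCM) $\mathcal M_{IV}$ of KKT is
$$Y:=f_Y(X,W,H,u_Y),\quad X:=f_X(Z,W,H,u_X),\quad W:=f_W(H,u_W),\quad Z:=f_Z(u_Z).\tag{1}$$
The variables $H,u_X,u_Y,u_W,u_Z$ are mutually independent and take values in standard Borel spaces. Potential outcomes are written $Y_x$ and $X_z$. The *first stage* is the law of $(Z,X,W)$. CAPCE is *identifiable* in a class of models if any two members with the same first stage and the same law of $(Z,Y)$ have the same CAPCE.

**Related work.** Newey and Powell (2003) identify a separable outcome equation through completeness, and Wong (2022) derives an integral equation for the average partial effect. For a fixed $z_0\in\Omega_Z$, its extension by KKT reads
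$$\mathbb E[Y\mid Z=z_0]-\mathbb E[Y\mid Z=z]=(\mathcal K\theta)(z),\tag{2}$$
where
$$(\mathcal K\delta)(z)=\mathbb E\int_0^1\{\mathbb P(X\le x\mid Z=z,W)-\mathbb P(X\le x\mid Z=z_0,W)\}\,\delta(x,W)\,dx .$$
Without separability, linear moment equations generally lose their causal meaning (Hahn and Ridder, 2011).

Several approaches restrict the treatment equation instead. Imbens and Newey (2009) assume a scalar monotone disturbance and a support condition. Chen, Zhang and Cui (2026) assume that the treatment density is additive in $Z$ and $H$. Both use joint observations of treatment and outcome, and the latter can work with a discrete instrument. Under monotonicity, Chernozhukov et al. (2026) identify compliance-weighted average derivatives. For a binary treatment, Tchetgen Tchetgen (2024) uses a logistic selection model, the binary analogue of our model with $b\equiv1$, to identify an effect among subjects whom the instrument can move.

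Our proof draws on several known ideas. Inversion of mixed logit choice probabilities is due to Berry (1994) and Berry, Levinsohn and Pakes (1995). For $b\equiv1$ it is a Schrödinger system, whose smooth inversion is studied by Carlier and Laborde (2020). Fox et al. (2012) and Iaria and Wang (2025) use analyticity to extrapolate demand over finite choice sets. Selection bias disappears at extreme propensities, as in identification at infinity (Heckman, 1990). Genericity of linear completeness is studied by Andrews (2017) and Chen et al. (2014), and generic transcendence of smooth functions by Le Gal (2010). To our knowledge, no earlier result identifies CAPCE from two samples in a nonparametric model where (2) fails.

## 3 Identification of CAPCE

We first state regularity conditions.

**Assumption 3.1 (Regularity).**

1. $Y_x$ is continuously differentiable in $x$, $\mathbb E|Y_0|<\infty$, and $\mathbb E[\sup_x|\partial_xY_x|\mid W]$ is bounded.
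2. The density of $X$ given $(Z,W)=(z,w)$ is $q_{\ell_z}(\cdot\mid w)$, where $z\mapsto\ell_z$ is continuous from $\Omega_Z$ to $\mathcal C$.

The first condition gives $\theta\in\Theta$. The second says that the observed treatment density is continuous and positive. We fix one such version $\ell_z$ for each first stage.

**Assumption 3.2 (Rank-one interaction).** We can write $H=(H_1,H_2)$ so that
$$f_Y=f_Y^1(X,W,H_1,u_Y)+f_Y^2(W,H,u_Y),$$
and the density of $X_z$ given $(W,H_1)=(w,h)$ is $r_{t_z}(\cdot\mid w,h)$, where
$$r_t(x\mid w,h)=\frac{\exp\{a(x,w,h)+b(w,h)\,t(x,w)\}}{\int_0^1\exp\{a(x',w,h)+b(w,h)\,t(x',w)\}\,dx'}.\tag{3}$$
Here $b>0$, and $a$, $\log b$ and each $t_z$ are bounded Borel functions.

The functions $a,b,t_z$, their bounds, the splitting of $H$ and its law are all unknown. In (3), $a$ describes a subject's preferences over doses, $t_z$ describes how the instrument shifts them, and $b$ is the subject's sensitivity to that shift. Both $a$ and $b$ may be related to the subject's treatment effect in any way.

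If $H_1$ is constant, (3) holds automatically with $a=0$, $b=1$ and $t_z=\ell_z$. Assumption 3.2 is then exactly the separability assumption of KKT. If $H_1=H$, it places no restriction on $f_Y$. It never restricts the observed first stage: by Lemma A.1, every choice of $a$, $b$ and the law of $H_1$ given $W$ is compatible with every $\ell_z$.

**Definition 1 (Reachable policy).** The *analytic hull* $\mathcal A$ is the set of $\ell\in\mathcal C$ such that $F(\ell)=0$ for every analytic $F:\mathcal C\to\mathbb R$ that vanishes on $\{\ell_z:z\in\Omega_Z\}$. A *policy* is a Borel map $\chi:[0,1]^d\to[0,1]$. A sequence $\ell^n\in\mathcal C$ *concentrates on* $\chi$ if
$$\mathbb E\int_0^1|x-\chi(W)|\,q_{\ell^n}(x\mid W)\,dx\to0 .$$
A policy is *reachable* if some sequence in $\mathcal A$ concentrates on it.

**Assumption 3.3 (Analytic completeness).** If $\delta\in\Theta$ and $\mathbb E\int_0^{\chi(W)}\delta(x,W)\,dx$ has the same value for all reachable $\chi$, then $\delta=0$.

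This is a condition on the observed first stage alone. It does not require any observed treatment law to be close to deterministic.

**Theorem 3.1 (Identification of CAPCE).** *Under SCM $\mathcal M_{IV}$ and Assumptions 3.1, 3.2 and 3.3, CAPCE is identifiable from the laws of $(Z,X,W)$ and $(Z,Y)$, as follows.*

1. *There is an analytic $\Psi:\mathcal C\to\mathbb R$ such that $\Psi(\ell_z)$ is a version of $\mathbb E[Y\mid Z=z]$. Any two such functions agree on $\mathcal A$.*
2. *If $\ell^n\in\mathcal A$ concentrates on $\chi$, then $V(\chi):=\lim_n\Psi(\ell^n)$ exists and equals $\mathbb E[Y_{\chi(W)}]$.*
3. *For any reachable $\chi_0$, CAPCE is the only $\theta\in\Theta$ such that, for all reachable $\chi$,*
$$V(\chi_0)-V(\chi)=\mathbb E\int_0^1\big[\mathbf 1\{\chi(W)\le x\}-\mathbf 1\{\chi_0(W)\le x\}\big]\,\theta(x,W)\,dx.\tag{4}$$

*If Assumption 3.2 is replaced by the requirement that CAPCE satisfy (2), the same statements hold, except that $V(\chi)$ equals $\mathbb E[Y_{\chi(W)}]$ up to a constant independent of $\chi$. Hence CAPCE is identifiable in the union of the two classes.*

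**Remark:** Equation (4) is equation (2) evaluated at treatment laws in which no confounding remains. The second class contains every model with a treatment density additive in $Z$ and $H$, because the change in that density caused by $Z$ is then free of $H$. The analyst need not know which class contains the truth. For $d=0$, the theorem identifies the average partial effect considered by Wong (2022).

Next, we show that Assumption 3.3 is generic. Let $\mathcal L$ be the space of $C^\infty$ functions $\ell_z(x,w)$ on $[0,1]^{2+d}$ with $\Pi\ell_z=\ell_z$. It carries the topology of uniform convergence of all derivatives.

**Theorem 3.2 (Genericity).** *Let $d\ge0$ and let $\Omega_Z$ be any infinite closed subset of $[0,1]$. There is a dense $G_\delta$ subset of $\mathcal L$ on which $\mathcal A=\mathcal C$. Whenever $\mathcal A=\mathcal C$, Assumption 3.3 holds for every $\mathbb P_W$.*

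Thus, generically, the single curve $z\mapsto\mathbb E[Y\mid Z=z]$ and the first stage determine a function of $1+d$ variables. We now turn to the separable model.

**Theorem 3.3 (Exact condition under separability).** *Fix a first stage and consider the separable models with that first stage that satisfy Assumption 3.1. CAPCE is identifiable in this class if and only if $\mathcal K$ is injective on $\Theta$.*

*Moreover, let $\delta\in\Theta$ satisfy $\mathcal K\delta=0$. Take any model in the class of the form*
$$Y=f^1(X,W,u)+f^2(W,H,u)+N,\qquad u_Y=(u,N),$$
*where $f^1,f^2$ are bounded and $N$ is independent of $u$ with a continuous positive density. For all sufficiently small $\epsilon$, a model in the class has the same law of $(Z,Y)$ and has CAPCE $\theta+\epsilon\delta$.*

**Remark:** The necessity statement uses the entire law of $(Z,Y)$, not only its conditional mean. If $\Omega_Z$ is finite, $\mathcal K$ has finite rank and identification fails. Completeness for each $w$ does not make $\mathcal K$ injective (Example 5.1). It gives uniqueness before one averages over $w$, which is the step at which the proof of KKT fails. Their Theorem 3.1′, which uses $\mathbb P(Y\mid Z,W)$, is not affected by this objection. By Theorems 3.1–3.3, $\mathcal K$ is injective for a generic first stage.

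Finally, three natural relaxations of Theorem 3.1 are false.

**Proposition 3.1 (Sharpness).** *Maintain Assumption 3.1.*

1. *For every first stage, identification fails if $b\,t_z$ in (3) is replaced by $b_1t_z^1+b_2t_z^2$, even with $b_1,b_2\in\{1,2\}$.*
2. *For every first stage, identification fails if $b$ may equal zero.*
3. *Assumption 3.3 cannot be replaced by injectivity of $\mathcal K$, even for $d=0$.*

## 4 Estimation of CAPCE

Suppose we have i.i.d. samples $\{(z_i,x_i,w_i)\}_{i=1}^{N_1}$ and $\{(z_i',y_i')\}_{i=1}^{N_2}$. Fix $R>0$. A *candidate* is a tuple $\xi=(c,\nu,a,b,m)$ with the following properties.

- The number $c$ represents $\mathbb E[Y_0]$, and the kernel $\nu_w$ represents the law of $H_1$ given $W=w$.
- The Borel function $m(x,w,h)$ represents $\mathbb E[Y_x-Y_0\mid W=w,H_1=h]$. It is $C^1$ in $x$ and vanishes at $x=0$.
- The quantities $|c|,|a|,|\log b|,|\partial_xm|$ are at most $R$.
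- The function $\theta_\xi(x,w)=\int\partial_xm(x,w,h)\,\nu_w(dh)$ is $R$-Lipschitz.

By Lemma A.1, each $\ell\in\mathcal C$ determines a unique $t(\ell)\in\mathcal B$ with $\int r_{t(\ell)}\,d\nu_w=q_\ell$. Put
$$\hat\Psi_\xi(\ell)=c+\frac1{N_1}\sum_{i=1}^{N_1}\iint m(x,w_i,h)\,r_{t(\ell)}(x\mid w_i,h)\,dx\,\nu_{w_i}(dh).$$

**Stage 1.** Compute an estimate $\hat\ell_z\in\mathcal C$ from the first sample and an estimate $\hat\mu(z)$ of $\mathbb E[Y\mid Z=z]$ from the second.

**Stage 2.** Choose a candidate $\hat\xi$ that minimizes $\sup_{z\in\Omega_Z}|\hat\mu(z)-\hat\Psi_\xi(\hat\ell_z)|$ up to an error tending to zero. Report $\theta_{\hat\xi}$.

**Theorem 4.1 (Consistency).** *Suppose Assumptions 3.1–3.3 hold and the true model is represented by a candidate. Suppose that, almost surely as $N_1,N_2\to\infty$,*
$$\sup_{z\in\Omega_Z}\big\{\|\hat\ell_z-\ell_z\|+|\hat\mu(z)-\Psi(\ell_z)|\big\}\to0 .$$
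*Then, almost surely, $\theta_{\hat\xi}\to\theta$ uniformly on $[0,1]\times\operatorname{supp}\mathbb P_W$.*

The latent components of $\xi$ need not be identifiable, and no smoothness in $h$ is required.

## 5 Examples

**Example 5.1 (Counterexample to Theorem 3.1 of KKT).** Let $Z$ and $W$ be independent and uniform on $[0,1]$, and let $X$ given $(Z,W)=(z,w)$ have density proportional to $e^{zx}$. This density is bounded and its mean varies with $z$. For each $w$, the family is complete by uniqueness of Laplace transforms.

For $|\eta|\le1$, let $f_Y(x,w,u_Y)$ be the $u_Y$-quantile, with $u_Y$ uniform, of the density
$$\tfrac12\{1+\tfrac14\eta\,x(2w-1)\,y\},\qquad -1\le y\le1 .$$
The model is separable, and $Y_x$ is bounded and smooth. All the hypotheses of KKT therefore hold. For every $\eta$, the law of $Y$ given $Z$ is uniform, yet CAPCE equals $\eta(2w-1)/12$.

More generally, $\delta(x,w)=w_1-\mathbb E[W_1]$ satisfies $\mathcal K\delta=0$ whenever $\mathbb E[X\mid Z,W]$ is additive in $Z$ and $W$. The same calculation applies to the first stage in the simulations of KKT.

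**Example 5.2 (An explicit analytically complete first stage).** Let $\Omega_Z$ be infinite, and let the treatment density be proportional to
$$\exp\Big\{g_0(z)x+\sum_{k=1}^dg_k(z)w_kx-g_{d+1}(z)x^2\Big\},\qquad g_k(z)=c_k+c_k'e^{-\lambda_kz}.$$
For $g_{d+1}>0$, this is a truncated normal regression. Suppose all $c_k'\ne0$ and the rates $\lambda_k>0$ are linearly independent over $\mathbb Q$, as is true for almost every choice of rates. Then Assumption 3.3 holds.

To see this, let $S$ be the span of $\Pi x$, $\Pi x^2$ and the $\Pi(w_kx)$. If an analytic $F$ vanishes at $\ell_z$ for $z\in\Omega_Z$, then the analytic function $z\mapsto F(\ell_z)$ vanishes on all of $\mathbb R$. Apply Lemma B.1 at $z=j\to\infty$, with a constant curve, $u_j=1/j$ and $s_j=e^{-j}$. It shows that $F$ vanishes on an open subset of $S$, hence on $S$. So $S\subseteq\mathcal A$.

The sequence $-n\Pi(x-\alpha-\beta^\top w)^2$ lies in $S$. It concentrates on the policy $\chi$ obtained by clipping $\alpha+\beta^\top w$ to $[0,1]$. For the signed measure $\sigma=\delta(x,w)\,dx\,\mathbb P_W(dw)$,
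$$\mathbb E\int_0^{\chi(W)}\delta(x,W)\,dx=\sigma\{(x,w):x-\beta^\top w\le\alpha\}.$$
If this is constant in $(\alpha,\beta)$, it is zero, by taking $\alpha$ very negative. The Fourier transform of $\sigma$ then vanishes at every $(\omega,-\omega\beta)$. These points are dense, so $\sigma=0$ and $\delta=0$.

**Example 5.3 (The linear equation fails but Theorem 3.1 applies).** Take the first stage of Example 5.2. Let $H_1$ be uniform on $\{1,2\}$ and independent of $W$. Set $a=0$, $b=h$, $t_z=t(\ell_z)$ and $Y=(H_1-\frac32)X$. CAPCE is zero, so (2) would make $\mathbb E[Y\mid Z]$ constant.

For the function $\Psi$ in (7) below, $\Psi(0)=0$. At $\ell=\Pi x$, the index $t(\ell)$ is strictly increasing in $x$, because the mixture density is a strictly increasing function of the index. Subjects with $H_1=2$ then have the larger mean dose, so $\Psi(\Pi x)>0$. Both $0$ and $\Pi x$ lie in $\mathcal A$, so $\Psi(\ell_z)$ is not constant on $\Omega_Z$. Thus (2) is false in this model, whereas (4) recovers $\theta=0$.

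## 6 Conclusion

Two samples and a scalar instrument identify CAPCE under arbitrary effect modification by unmeasured confounders, provided that the interaction of those confounders with the instrument has rank one and is positive, and that the first stage is analytically complete. The last condition is generic. We have not shown that it is necessary, although ordinary completeness is insufficient. The argument extrapolates by analytic continuation, so estimation may converge very slowly. We claim neither a rate nor an efficient algorithm for Stage 2.

## Appendix A. Proof of Theorem 3.1

### A.1 Inversion of the treatment model

Let $\nu_w$ be the law of $H_1$ given $W=w$, and let $|a|,|\log b|\le R$. For $t\in\mathcal B$, define
$$\bar r_t(x\mid w)=\int r_t(x\mid w,h)\,\nu_w(dh),\qquad G(t)=\Pi\log\bar r_t .$$
Then $\bar r_t=q_{G(t)}$.

**Lemma A.1.**

1. *If $t,t'\in\mathcal B$ and $\bar r_t(\cdot\mid w)=\bar r_{t'}(\cdot\mid w)$ almost everywhere, then $t(\cdot,w)=t'(\cdot,w)$ almost everywhere.*
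2. *$G:\mathcal B\to\mathcal B$ is a bijection. Write $t(\ell)=G^{-1}(\ell)$.*
3. *The map $\ell\mapsto r_{t(\ell)}$, with values in the bounded Borel functions of $(x,w,h)$, is analytic. Around each $\ell$ with $\|\ell\|\le K$, it has a bounded holomorphic extension to a ball. The radius and the bound depend only on $R$ and $K$.*

*Proof.* We suppress $w$ when it is fixed, and write $\operatorname{osc}$ for oscillation in $x$.

**Step 1: injectivity.** The difference $\log r_t-\log r_{t'}$ equals $b(t-t')$ plus a term free of $x$. Hence
$$\int(t-t')(\bar r_t-\bar r_{t'})\,dx=\int\frac1b\int(\log r_t-\log r_{t'})(r_t-r_{t'})\,dx\,\nu_w(dh).$$
The integrand on the right is nonnegative. If the left side vanishes, $t-t'$ is almost everywhere constant in $x$. The constant is zero because $t,t'\in\mathcal B$. This proves part 1.

If $G(t)=G(t')$, the denominators in (3) therefore agree. At every $x$ we then have $\bar r_t=\int r_{t'}e^{b(t-t')}\,d\nu_w$. Since $b>0$, this equals $\bar r_{t'}$ only if $t=t'$ at that point. So $G$ is injective.

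**Step 2: analyticity.** Let $t$ be real and let $v$ be complex with $\|v\|<e^{-R}/4$. In $r_{t+v}$, the numerator and denominator have arguments in $[-\frac14,\frac14]$. Their moduli are bounded above and away from zero in terms of $R$ and $\|t\|$. Thus $r_{t+v}$ and $\bar r_{t+v}$ have arguments in $[-\frac12,\frac12]$, with moduli bounded in the same way.

These maps and $G$ are built from bounded linear maps, products, exponentials, reciprocals and the principal logarithm in algebras of bounded functions. They are therefore holomorphic on this ball, with bounds depending only on $R$ and $\|t\|$.

**Step 3: the derivative is invertible.** At a real $t$, differentiation gives
$$DG(t)v=\Pi\{\beta\,(v-Tv)\},$$
where
$$\beta(x)=\frac{\int b\,r_t(x\mid h)\,d\nu_w}{\bar r_t(x)}\in[e^{-R},e^R],$$
and $T$ is the Markov operator with transition density
$$T(x,x')=\frac{\int b\,r_t(x\mid h)\,r_t(x'\mid h)\,d\nu_w}{\beta(x)\,\bar r_t(x)} .$$
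The numerator is symmetric, so $\beta\bar r_t\,dx$ is an invariant measure. Moreover $T(x,x')\ge\rho:=\inf r_t$, and $\rho$ is bounded away from zero in terms of $R$ and $\|t\|$. Hence $\operatorname{osc}Tv\le(1-\rho)\operatorname{osc}v$.

Given $u\in\mathcal B$, put $f=(u-\int u\bar r_t\,dx)/\beta$. For each $w$, the function $f$ has mean zero under the invariant measure, and so does every $T^nf$. Therefore $\|T^nf\|\le2(1-\rho)^n\|f\|$. The function $v=\Pi\sum_{n\ge0}T^nf$ satisfies $v-Tv=f$, so $DG(t)v=u$.

Conversely, if $DG(t)v=0$, then $\beta(v-Tv)$ is constant in $x$. Integration against $\bar r_t$ shows that the constant is zero. Then $v=Tv$, so $\operatorname{osc}v=0$ and $v=0$. We conclude that $DG(t)$ is invertible and
$$\|DG(t)^{-1}\|\le8e^R/\rho.\tag{5}$$

**Step 4: surjectivity.** If $t(x)\ge t(x')$, then for every $h$,
$$r_t(x\mid h)\ge r_t(x'\mid h)\exp\{e^{-R}(t(x)-t(x'))-2R\}.$$
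Averaging over $h$ gives $\operatorname{osc}t\le e^R(\operatorname{osc}G(t)+2R)$. Since $t$ has mean zero in $x$,
$$\|t\|\le2e^R(\|G(t)\|+R).\tag{6}$$

Given $\ell\in\mathcal B$, solve $\dot t_s=DG(t_s)^{-1}(\ell-G(0))$ with $t_0=0$. The vector field is locally Lipschitz, and along the solution $G(t_s)=(1-s)G(0)+s\ell$. For $s\le1$, (6) bounds $t_s$, and then (5) bounds $\dot t_s$. The solution thus has a limit at any endpoint $s\le1$ of its interval of existence, and extends to $s=1$. There $G(t_1)=\ell$. This proves part 2.

**Step 5: the inverse.** Let $\|\ell\|\le K$ and $t_*=t(\ell)$. By (6), the bounds in Steps 2 and 3 at $t_*$ depend only on $R$ and $K$. By the Cauchy estimates,
$$t\mapsto t-DG(t_*)^{-1}(G(t)-\ell')$$
is a contraction of a small complex ball about $t_*$ for all $\ell'$ in a small complex ball about $\ell$. Both radii depend only on $R$ and $K$. The fixed point is a uniform limit of holomorphic iterates, so it is holomorphic in $\ell'$. For real $\ell'$ it is real and equals $t(\ell')$. Composing with $t\mapsto r_t$ proves part 3. ∎

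### A.2 Proof of the theorem

By Assumption 3.2, $Y_x-Y_0$ is a function of $(x,W,H_1,u_Y)$. Define
$$m(x,w,h)=\mathbb E[Y_x-Y_0\mid W=w,H_1=h],\qquad L(w,h)=\mathbb E\big[\sup_x|\partial_xY_x|\;\big|\;W=w,H_1=h\big].$$
Then $\mathbb E[L(W,H_1)]<\infty$, $|m|\le L$, and $m$ is $L$-Lipschitz in $x$. Set
$$\Psi(\ell)=\mathbb E[Y_0]+\mathbb E\int_0^1m(x,W,H_1)\,r_{t(\ell)}(x\mid W,H_1)\,dx.\tag{7}$$
The last term is a bounded linear functional of $r_{t(\ell)}$. So $\Psi$ is analytic by Lemma A.1.

**Part 1.** Replacing $t_z$ by $\Pi t_z$ does not change (3). For almost every $(z,w)$, both $\bar r_{t_z}$ and $q_{\ell_z}=\bar r_{t(\ell_z)}$ are densities of $X$ given $(Z,W)=(z,w)$. Lemma A.1(1) then gives $t_z=t(\ell_z)$ for almost every $x$.

The instrument is independent of the other exogenous variables, and $u_Y$ is independent of $(X_z,W,H_1)$. Hence, for almost every $z$,
$$\mathbb E[Y\mid Z=z]=\mathbb E[Y_0]+\mathbb E[m(X_z,W,H_1)]=\Psi(\ell_z).\tag{8}$$
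If $\Psi'$ is another such analytic function, $\Psi-\Psi'$ vanishes at $\ell_z$ for almost every $z$. By continuity it does so for every $z\in\Omega_Z$, and hence it vanishes on $\mathcal A$.

**Part 2.** Put
$$D_n=\int_0^1|x-\chi(W)|\,r_{t(\ell^n)}(x\mid W,H_1)\,dx\in[0,1].$$
Since $\bar r_{t(\ell^n)}=q_{\ell^n}$, concentration gives $\mathbb E[D_n]\to0$. Therefore
$$\big|\Psi(\ell^n)-\mathbb E[Y_0]-\mathbb E[m(\chi(W),W,H_1)]\big|\le\mathbb E[L(W,H_1)D_n]\to0$$
by dominated convergence in probability. Thus
$$V(\chi)=\mathbb E[Y_{\chi(W)}]=\mathbb E[Y_0]+\mathbb E\int_0^{\chi(W)}\theta(x,W)\,dx.\tag{9}$$

**Part 3.** Taking differences in (9) gives (4). The difference of two solutions of (4) satisfies the premise of Assumption 3.3, so it is zero. By Part 1, the two observed laws determine $\mathcal A$, the reachable policies and $V$. They therefore determine $\theta$.

**The second class.** For $\delta\in\Theta$ and $\Delta(x,w)=\int_0^x\delta(x',w)\,dx'$, Fubini's theorem and $Z\perp\!\!\!\perp W$ give
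$$(\mathcal K\delta)(z)=\mathbb E[\Delta(X,W)\mid Z=z_0]-\mathbb E[\Delta(X,W)\mid Z=z].\tag{10}$$
Suppose (2) holds, and let $g(x,w)=\int_0^x\theta(x',w)\,dx'$. By (10), for a suitable constant $c$, the analytic function
$$\Psi(\ell)=c+\mathbb E\int_0^1g(x,W)\,q_\ell(x\mid W)\,dx$$
satisfies $\Psi(\ell_z)=\mathbb E[Y\mid Z=z]$. Since $g$ is uniformly Lipschitz in $x$, we get $V(\chi)=c+\mathbb E[g(\chi(W),W)]$, and (4) follows as before. In both classes, $\theta$ is the same functional of the observed laws. ∎

## Appendix B. Proof of Theorem 3.2

**Lemma B.1.** *Let $\gamma$ be an analytic curve in $\mathcal C$ defined near $0$, and let $\phi_k\in\mathcal C$ satisfy $\sum_k\|\phi_k\|<\infty$. Let $\lambda_k>0$ be linearly independent over $\mathbb Q$, and either finite in number or tending to infinity. Let $0\ne u_j\to0$, and let $s_j>0$ satisfy $s_j=O(|u_j|^n)$ for every $n$. Suppose $F$ is holomorphic near $\gamma(0)$ and*
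$$F\Big(\gamma(u_j)+\sum_ks_j^{\lambda_k}\phi_k\Big)=0\quad\text{for all large }j .$$
*Then $F(\gamma(0)+v)=0$ for all small $v$ in the closed complex span of the $\phi_k$.*

*Proof.* Suppose $|F|\le C$ on the ball of radius $2r$ about $\gamma(0)$. Restrict $u$ to an interval about $0$ on which $\|\gamma(u)-\gamma(0)\|<r$. Choose $\epsilon\in(0,1)$ with $e\epsilon\sum_k\|\phi_k\|\le r/2$. For $\sup_k|y_k|\le\epsilon$, the Cauchy estimates give
$$F\Big(\gamma(u)+\sum_ky_k\phi_k\Big)=\sum_\alpha c_\alpha(u)\,y^\alpha,\qquad\sum_\alpha|c_\alpha(u)|\,\epsilon^{|\alpha|}\le2C .$$
Here $\alpha$ ranges over finitely supported multi-indices. Each $c_\alpha(u)$ is a multiple of a directional derivative of $F$ at $\gamma(u)$, so it is analytic in $u$.

Choose $\bar s\in(0,1)$ with $\bar s^{\lambda_k}\le\epsilon$ for all $k$. Then $\sum_\alpha|c_\alpha(u)|\,\bar s^{\alpha\cdot\lambda}\le2C$. The exponents $\alpha\cdot\lambda$ are distinct, and only finitely many lie below any given number.

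Suppose some $c_\alpha$ is not identically zero, and take the one with the smallest exponent $\sigma$. Choose $\kappa>0$ such that no exponent lies in $(\sigma,\sigma+\kappa)$. Substituting $y_k=s_j^{\lambda_k}$ gives, for large $j$,
$$|c_\alpha(u_j)|\,s_j^\sigma\le2C\,(s_j/\bar s)^{\sigma+\kappa}.$$
Thus $c_\alpha(u_j)=O(|u_j|^n)$ for every $n$. This is impossible for a nonzero analytic function.

All $c_\alpha(0)$ therefore vanish. Every Taylor term of $F$ at $\gamma(0)$ then vanishes on the span of the $\phi_k$, and by continuity on its closure. ∎

*Proof of Theorem 3.2.* Let $z_*$ be an accumulation point of $\Omega_Z$, and put $S_n=\Omega_Z\cap[z_*-1/n,z_*+1/n]$. Let $\mathcal D$ be a countable dense subset of $\mathcal C$.

Take $c,c'\in\mathcal D$, a rational $\rho>\|c-c'\|$, and $n\in\mathbb N$. Let $E(c,c',\rho,n)$ consist of those $\ell\in\mathcal L$ for which:

- $\|\ell_z-c\|\le\rho$ for all $z\in S_n$;
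- some holomorphic $F$ on the complex ball $B(c,2\rho)$ satisfies $|F|\le n$, $F(c')=1$, and $F(\ell_z)=0$ for all $z\in S_n$.

**These sets cover the exceptional first stages.** If $\mathcal A\ne\mathcal C$, some nonzero analytic $F$ vanishes at every $\ell_z$ with $z\in\Omega_Z$. It has a bounded holomorphic extension to $B(\ell_{z_*},3\rho)$ for some rational $\rho$. Choose $c\in\mathcal D$ within $\rho/2$ of $\ell_{z_*}$. By the identity theorem, $F(c')\ne0$ for some $c'\in\mathcal D$ with $\|c'-c\|<\rho$. Rescaling $F$ and taking $n$ large places $\ell$ in $E(c,c',\rho,n)$.

**Each set is closed.** Let $\ell^j\to\ell$ with corresponding functions $F_j$. By Montel's theorem, a subsequence of the $F_j$ converges pointwise to a holomorphic $F$ with $|F|\le n$ and $F(c')=1$. The $F_j$ are uniformly Lipschitz on the closed ball of radius $\rho$. Along the subsequence, $F(\ell_z)=\lim_jF_j(\ell^j_z)=0$ for $z\in S_n$.

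**Each set has empty interior.** Polynomials are dense in $C^\infty([0,1]^{2+d})$, and $\Pi$ preserves polynomials. So the polynomial elements $p$ of $\mathcal L$ are dense in $\mathcal L$.

Let $\lambda_k$ be the logarithm of the $k$th prime. Put $s(z)=\exp\{-(z-z_*)^{-2}\}$, with $s(z_*)=0$. Let $\phi_k$ be a positive multiple of the image under $\Pi$ of the $k$th monomial in $(x,w)$. Choose the multiple so that $\|\phi_k\|+\|s^{\lambda_k}\phi_k\|_{C^k}\le2^{-k}$. The span of the $\phi_k$ is dense in $\mathcal C$.

For $\eta>0$, the function
$$\ell_z=p_z+\eta\sum_ks(z)^{\lambda_k}\phi_k$$
belongs to $\mathcal L$, and it tends to $p$ in $\mathcal L$ as $\eta\to0$. Suppose it belonged to one of the sets $E$, with function $F$. Choose $z_j\in\Omega_Z\setminus\{z_*\}$ tending to $z_*$. Apply Lemma B.1 with $\gamma(u)=p_{z_*+u}$, $u_j=z_j-z_*$ and $s_j=s(z_j)$. It shows that $F$ vanishes near $p_{z_*}$, hence on $B(c,2\rho)$. This contradicts $F(c')=1$.

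Since $\mathcal L$ is a Fréchet space, Baire's theorem shows that the complement of the countably many sets $E$ is a dense $G_\delta$. On it, $\mathcal A=\mathcal C$.

**Completeness.** If $\mathcal A=\mathcal C$, every continuous policy $\chi$ is reachable through $-n\Pi(x-\chi(w))^2$. Suppose $\mathbb E\int_0^{\chi(W)}\delta\,dx$ is constant over these policies. Taking $\chi=0$ shows that the constant is zero.

This functional is continuous in $L^1(\mathbb P_W)$, so it also vanishes at $\chi=x\mathbf 1_A$ for all $x\in[0,1]$ and Borel sets $A$. Hence, for almost every $w$, $\int_0^x\delta(x',w)\,dx'=0$ for all rational $x$. Continuity in $x$ gives $\delta=0$. ∎

## Appendix C. Proofs of Theorem 3.3 and Proposition 3.1

### C.1 Proof of Theorem 3.3

Under separability, $m(x,w)=\int_0^x\theta(x',w)\,dx'$. Equations (8) and (10) then give (2), so injectivity of $\mathcal K$ is sufficient. For necessity it is enough to prove the second assertion, since the model $Y=N$ with Gaussian $N$ is compatible with every first stage.

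Let $\mathcal K\delta=0$. By (10), there is a constant $c$ such that $\Delta(x,w)=\int_0^x\delta(x',w)\,dx'-c$ satisfies $\mathbb E[\Delta(X,W)\mid Z]=0$. We keep the equations for $Z$, $X$ and $W$, and change only the outcome equation.

**Splitting the noise.** Let $|f^1|,|f^2|\le R$. Let $\varphi$ be the density of $N$ and $\varphi_0$ the uniform density on $[-R-1,R+1]$. By positivity and continuity of $\varphi$, there is a constant $\pi\in(0,1)$ such that
$$\varphi(\cdot-f^2(w,h,u))=\pi\varphi_0+(1-\pi)\varphi^*_{w,h,u},$$
where $\varphi^*_{w,h,u}$ is a density. Let $Q(\cdot\,;w,h,u)$ be its quantile function. Add to $u_Y$ independent variables $B\sim\text{Bernoulli}(\pi)$, $N'\sim\varphi_0$ and $U\sim\text{Uniform}(0,1)$.

**Perturbing one component.** Choose a continuous $\psi$ supported in $[-1,1]$ with $\int\psi=0$ and $\int y\psi(y)\,dy=1$. Put $A(y)=\int_{-\infty}^y\psi$. For $|\eta|\,\|\Delta\|\,\|\psi\|\le\frac12$, the map $y\mapsto y+\eta\Delta(x,w)A(y)$ is an increasing diffeomorphism that equals the identity outside $[-1,1]$. Define $S_x$ by
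$$S_x+\eta\Delta(x,w)A(S_x)=f^1(x,w,u)+N'.$$
Given $(x,w,u)$, the right side has constant density $1/(2R+2)$ on $[-1,1]$. So $S_x$ has density
$$\varphi_0(y-f^1)+\frac{\eta\,\Delta(x,w)\,\psi(y)}{2R+2}.$$
By the implicit function theorem, $S_x$ is $C^1$ in $x$, and $|\partial_xS_x|\le2|\partial_xf^1|+C$ for a constant $C$.

Now set
$$Y'_x=\{BS_x+(1-B)f^1(x,W,u)\}+(1-B)\,Q(U;W,H,u).$$
This model is separable and satisfies Assumption 3.1. Given $(Z,X,W,H,u)$, the density of $Y'$ equals that of $Y$ plus $\epsilon\Delta(X,W)\psi(y)$, where $\epsilon=\pi\eta/(2R+2)$. The added term has conditional mean zero given $Z$, so the law of $(Z,Y)$ is unchanged. The same density formula at a fixed $x$ gives
$$\mathbb E[Y_x'\mid W=w]=\mathbb E[Y_x\mid W=w]+\epsilon\Delta(x,w).$$
The new CAPCE is $\theta+\epsilon\delta$. ∎

### C.2 Proof of Proposition 3.1

In each case, $H=H_1$ takes two values and is independent of $W$. We find a treatment model and a smooth function $n(x,h)$ such that
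$$|n|\le2,\qquad\mathbb E[n(X,H_1)\mid Z]=0,\qquad\mathbb E[\partial_xn(x,H_1)]\not\equiv0.\tag{11}$$
Given these, let $Y_x$ be the $u_Y$-quantile of the density $\frac12\{1+\frac14n(x,H_1)y\}$ on $[-1,1]$. The density is at least $\frac14$, so $Y_x$ is $C^1$ with bounded derivative. The law of $Y$ given $Z$ is uniform, and CAPCE equals $\mathbb E[\partial_xn(x,H_1)]/12\not\equiv0$. A model with the same first stage and an independent uniform $Y$ has the same two laws. It satisfies Assumption 3.2 and has CAPCE zero.

For parts 1 and 2, write $p=q_{\ell_z}(x\mid w)$ and $c=\inf_{z,x,w}p\in(0,1]$.

**Part 1.** Let $H_1=\pm1$ with equal probability, and put $\bar x(z)=\mathbb E[X\mid Z=z]$. Take
$$p_\pm=p\pm\tfrac c2\,\bar x(z)(2x-1),\qquad n(x,\pm1)=\tfrac c6x\mp(2x-1).$$
The $p_\pm$ are densities bounded below by $c/2$, and they average to $p$. Since $\int_0^1(2x-1)^2dx=\frac13$,
$$\mathbb E[n(X,H_1)\mid Z=z]=\tfrac c6\bar x(z)-\tfrac c6\bar x(z)=0 .$$
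The mean slope is $c/6$, so (11) holds. The equations $2t_z^1+t_z^2=\log p_+$ and $t_z^1+2t_z^2=\log p_-$ have bounded solutions. They give the required rank-two representation with $a=0$.

**Part 2.** Take $a=0$ and $t_z=\log(p-c/2)$. With probability $c/2$, let $b=0$ and $n=2x-1$; these subjects have a uniform treatment. Otherwise let $b=1$ and $n=0$. The treatment densities average to $p$, and (11) holds with mean slope $c$.

**Part 3.** Let $d=0$, let $Z$ be uniform on $[0,1]$, and let $H_1$ be uniform on $\{1,2\}$. Take $a=0$, $b=h$ and $t_z=zx$. Put $n(x,1)=\cos2\pi x$ and $n(x,2)=-\cos4\pi x$.

Under the density proportional to $e^{sx}$, the mean of $\cos2\pi kx$ is $s^2/(s^2+4\pi^2k^2)$. This has the same value at $(s,k)=(z,1)$ and at $(2z,2)$, so (11) holds.

It remains to show that $\mathcal K$ is injective. Let $\mathcal K\delta=0$ and $\Delta(x)=\int_0^x\delta$. The function
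$$J(s)=\int_0^1\Delta(x)e^{sx}dx\Big/\int_0^1e^{sx}dx$$
is analytic on $\mathbb R$. By (10), $J(z)+J(2z)$ is constant on $[0,1]$. Hence $(1+2^k)J^{(k)}(0)=0$ for all $k\ge1$, and $J$ is constant. Uniqueness of Laplace transforms makes $\Delta$ constant, so $\delta=0$. ∎

## Appendix D. Proof of Theorem 4.1

By Lemma A.1(3), the functions $\hat\Psi_\xi$ have local holomorphic extensions whose radii and bounds are uniform over candidates, samples and bounded subsets of $\mathcal C$. In particular, they are uniformly Lipschitz on bounded sets.

Let $\xi_0$ represent the true model. We work on the event of probability one on which:

- the Stage 1 estimates converge as assumed;
- the empirical law $\hat{\mathbb P}_W$ converges weakly to $\mathbb P_W$;
- $\hat\Psi_{\xi_0}\to\Psi$ on a countable dense subset of $\mathcal C$.

The last convergence is then uniform on the compact set $\{\ell_z:z\in\Omega_Z\}$. The Stage 2 criterion tends to zero at $\xi_0$, and therefore also at $\hat\xi$. It follows that $\hat\Psi_{\hat\xi}(\ell_z)\to\Psi(\ell_z)$ for every $z\in\Omega_Z$.

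Take any subsequence. By Montel's theorem on a countable cover of $\mathcal C$, a diagonal argument and the Arzelà–Ascoli theorem, it has a further subsequence along which:

- $\hat\Psi_{\hat\xi}$ converges pointwise to an analytic function $\Psi^*$;
- $\theta_{\hat\xi}$ converges uniformly to a continuous function $\theta^*$;
- $\hat c$ converges to a number $c^*$.

Since $\Psi^*(\ell_z)=\Psi(\ell_z)$ on $\Omega_Z$, we have $\Psi^*=\Psi$ on $\mathcal A$.

For $\ell\in\mathcal C$, define the continuous functions
$$\chi_\ell(w)=\int x\,q_\ell(x\mid w)\,dx,\qquad\omega_\ell(w)=\int|x-\chi_\ell(w)|\,q_\ell(x\mid w)\,dx .$$
Every candidate satisfies $|\partial_xm|\le R$ and $\bar r_{t(\ell)}=q_\ell$. Hence
$$\Big|\hat\Psi_\xi(\ell)-c-\int\!\!\int_0^{\chi_\ell(w)}\theta_\xi(x,w)\,dx\,\hat{\mathbb P}_W(dw)\Big|\le R\int\omega_\ell\,d\hat{\mathbb P}_W .$$
Passing to the limit gives the same inequality for $(\Psi^*,c^*,\theta^*,\mathbb P_W)$.

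If $\ell^n\in\mathcal A$ concentrates on $\chi$, then $\chi_{\ell^n}\to\chi$ and $\omega_{\ell^n}\to0$ in $L^1(\mathbb P_W)$. Thus
$$V(\chi)=\lim_n\Psi^*(\ell^n)=c^*+\mathbb E\int_0^{\chi(W)}\theta^*(x,W)\,dx .$$
Comparison with (9) and Assumption 3.3 gives $\theta^*=\theta$ for almost every $w$. Both functions are continuous, so they agree on $[0,1]\times\operatorname{supp}\mathbb P_W$. Every subsequence therefore has a further subsequence converging uniformly to $\theta$ on this set, which proves the theorem. ∎
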